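# Efficient Inference for Individualized Treatment Strategies under Sequential Allocation with Arbitrary Baseline and Unknown Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment effect is an unknown function of a single index of the covariates, that index determines who should be treated. Ghosh, Ma, Song and Zhong (2021) estimate it from independent observations with normal errors, and reach the efficiency bound when the baseline response is guessed correctly. We construct one estimator that reaches the bound for every measurable baseline. It also adapts to an unknown error distribution, which may vary with the covariates and need have no moments. Treatments may be allocated by a known algorithm that uses the whole history of the trial, possibly deterministically. The average allocation must converge, at no particular rate, and no arm may be abandoned during the trial. We prove a matching local minimax bound, show that weak convergence of the average allocation would not suffice, and give valid inference for allocations that do not converge.

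## 1 Introduction

A treatment that helps some patients may harm others, and precision medicine aims to learn from a trial which patients are which. With several covariates, a useful compromise is to let the treatment effect depend on one linear index and to leave the response under control unmodelled. The index then shows which covariates are predictive, and it reduces the choice of treatment to a problem in one dimension.

For independent observations, this model was studied by Song et al. (2017), Ghosh et al. (2021) and Liang and Yu (2022). The last of these derives the efficient score under conditional mean restrictions, and reduces variance through a multivariate kernel estimate of the baseline that must converge at a prescribed rate. Mo and Liu (2022) handle heteroscedasticity for parametric treatment effects. All these methods use estimating functions that are linear in the response. Adaptation to the shape of the error density was developed by Bickel (1982), and was applied to overall treatment effects by Athey et al. (2023) and Li et al. (2024).

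Many trials do not produce independent observations, because they use minimization or response-adaptive allocation. Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds for such experiments, and the latter express the bound through the average of the allocation rules. Zhang and van der Laan (2025) attain this bound for average treatment effects and related estimands. They need positivity only for the average rule, but impose entropy conditions on the rules and on the outcome regression. Shen et al. (2026) obtain efficiency under a directional stability condition. Lin et al. (2023) allow a nonparametric baseline in a partially linear model, and rely on randomness in the individual assignments. Arya et al. (2026) study bandits in which the whole mean response of each arm is a single-index function. To our knowledge, no existing result gives efficient estimation of the index with an arbitrary baseline under sequential allocation, or adapts to an arbitrary covariate-dependent error density in this model.

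Patient $i$ has covariates $X_i\in\mathbb R^p$, treatment $Z_i\in\{0,1\}$ and response
$$Y_i=f(X_i)+Z_i\,g(\beta^{\rm T}X_i)+\epsilon_i. \tag{1}$$
The first component of $\beta$ is 1, and a subscript $L$ denotes the remaining $p-1$ components of a vector. Write $R_i=f(X_i)+\epsilon_i$ for the response under control, $O_i=(X_i,Z_i,Y_i)$, and $\mathcal F_i=\sigma(O_1,\dots,O_i)$. Each $(X_i,R_i)$ is independent of $\mathcal F_{i-1}$ and is distributed as $(X,R)$, whose law $P$ is unknown. Treatment is allocated by
$${\rm pr}(Z_i=1\mid\mathcal F_{i-1},X_i,R_i)=\pi_i(X_i). \tag{2}$$
Here $\pi_i(x)\in[0,1]$, $i=1,2,\dots$, is a known measurable function of $x$ and $O_1,\dots,O_{i-1}$. Put $T=\beta^{\rm T}X$, $\Delta(x)=g(\beta^{\rm T}x)$ and $b^{\otimes2}=bb^{\rm T}$.

Theorem 1 of Ghosh et al. (2021) concerns the case where every $\pi_i$ is the same function $\pi$ and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. Given a working baseline $f^*$, their estimator has asymptotic variance
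$$\sigma^2A^{-1}+A^{-1}E\{(f-f^*)^2\,v\,a^{\otimes2}\}A^{-1}, \tag{3}$$
where $v=\pi(1-\pi)$, $a=g'(T)\{X_L-E(vX_L\mid T)/E(v\mid T)\}$ and $A=E(va^{\otimes2})$. The first term is the efficiency bound.

We improve that theorem in three ways, all with the same estimator. First, the second term of (3) disappears for every measurable $f$. Second, the error density may be unknown and may depend on $X$ with no continuity in $X$. The estimator does as well as is possible when that density is known. Third, the allocation may depend on the past and may be deterministic, with no restriction on the complexity of the rules. The main device is a set of weights under which the allocation probabilities add up to a chosen target exactly, at each covariate value.

Section 2 constructs the estimator and Section 3 states its properties. Section 4 treats allocations that do not stabilize, Section 5 gives examples, and Section 6 concludes. The regularity conditions and all proofs are in the Supplementary Material.

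## 2 Estimation of $\beta$ and $g(\cdot)$

Choose integers $K\to\infty$ with $\log K=o(\log n)$, and set
$$m=\lfloor n/K\rfloor,\qquad h=n^{-0.26},\qquad r=h^{3/2}=n^{-0.39}.$$
We write $PF$ for the integral of $F$ over $(X,R)$, with anything that depends on the trial held fixed.

### 2.1 Weighting the patients

Divide the first $Km$ patients into $K$ consecutive blocks of size $m$. Let $\pi_{i1}=\pi_i$ and $\pi_{i0}=1-\pi_i$, and let $\pi^{(k)}_z(x)$ be the average of $\pi_{iz}(x)$ over block $k$. The first block supplies the target:
$$e_z=\pi_z^{(1)},\qquad e=e_1,\qquad v_n=e_0e_1.$$
Stage 1 is block 2, stage 2 is block 3, and stage 3 consists of blocks $4,\dots,K$. Stage $s$ contains $n_s$ patients, so $n_3/n\to1$.

In stage $s$, each pair $(x,z)$ starts with a *debt* $D=n_se_z(x)$. Suppose a block begins with $l$ blocks left in the stage, counting itself. Put $\rho=D/\{lme_z(x)\}$, with $0/0=0$, and fix for this block the rate
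$$\lambda=\min\{K^{1/2},\max(1,\rho^2)\}\ \text{ if } l\ge2,\qquad \lambda=K^{1/2}\ \text{ if } l=1.$$
For each patient $i$ of the block in turn, set
$$w_i(x,z)=\min\{\lambda,\ D/\pi_{iz}(x)\}\quad\text{and replace } D \text{ by } D-\pi_{iz}(x)w_i(x,z).$$
We take $w_i(x,z)=0$ if $\pi_{iz}(x)=0$. The function $w_i$ is determined by $\mathcal F_{i-1}$. If the debt is paid by the end of the stage, then
$$\sum_{i\in\text{stage }s}\pi_{iz}(x)w_i(x,z)=n_se_z(x). \tag{4}$$

Define $\mathbb Q_s\phi=n_s^{-1}\sum_{i\in\text{stage }s}w_i(X_i,Z_i)\phi(O_i)$. To compute it, the recursion need only be run at the observed covariate values. Let $Q$ be the law of one observation from (1) under the fixed rule $e$. When (4) holds and $\phi$ is chosen before the stage, $\mathbb Q_s\phi-Q\phi$ is exactly an average of martingale differences. Moreover, for any function $d(x)$ and bounded $\phi$,
$$Q[\{z-e(x)\}\phi\{y-zd(x),x\}]=P[v_n\{\phi(R+\Delta-d,X)-\phi(R,X)\}]. \tag{5}$$
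The right side vanishes at $d=\Delta$, whatever the baseline and the error distribution.

Related predictable weights were used by Deshpande et al. (2018) to remove bias in linear models, and by Hadad et al. (2021) and Zhan et al. (2021) to stabilize variances. Our weights fix the total exposure to each arm separately at every $x$.

### 2.2 Basic estimation

For an integer $M\ge1$, let $\Theta_M$ contain the pairs $(\gamma,b)$ with
$$|\gamma(0)|+|\gamma'(0)|+{\rm Lip}(\gamma')\le M,\qquad b_1=1,\qquad |b|\le M.$$
Each pair defines a candidate effect $d(x)=\gamma(b^{\rm T}x)$. Let $\mathcal N_M\subset\Theta_M$ be a smallest $n^{-2/5}$-net for the supremum distance between candidates on $\{|x|\le K\}$, and let $\mathcal N=\bigcup_{M\le K}\mathcal N_M$. Adapting the minimum distance method of Yatracos (1985), put
$$\mathbb D(d)=\max_{d^\circ\in\mathcal N}\Big|\mathbb Q_1\big[\{z-e(x)\}\,1(|x|\le K)\,{\rm sgn}\{d^\circ(x)-d(x)\}\arctan\{y-zd(x)\}\big]\Big|.$$
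Minimize $\mathbb D(d)+Mr$ over $M\le K$ and $d\in\mathcal N_M$, and call the resulting pair $(\tilde g,\tilde\beta)$. Write
$$\tilde T=\tilde\beta^{\rm T}x,\qquad \tilde d(x)=\tilde g(\tilde T),\qquad S(x)=\tilde g'(\tilde T)x_L.$$

### 2.3 Proposed estimator

Let $q(y\mid x)$ be the conditional density of $R$ and $\psi(y,x)=-q'(y\mid x)/q(y\mid x)$. Primes on functions of $(y,x)$ denote derivatives in $y$. With normal errors $\psi=\{y-f(x)\}/\sigma^2$, so estimating $\psi$ includes estimating the baseline.

Fix a smooth, compactly supported function $\chi$ on $\mathbb R^{p+1}$ that equals 1 on the unit ball. List the products of a polynomial with rational coefficients and a function $\chi(\cdot/l)$, $l\in\mathbb N$, starting with 0. This list is dense in $L^2$ of every locally finite Borel measure. Among its first $n$ members, let $\Psi_n$ contain those that vanish outside $\{|y|\le K,|x|\le K\}$ and satisfy $|\phi|,|\phi'|,|\phi''|\le K$. We use score matching (Cox 1985; Hyvärinen 2005):
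$$\hat\psi=\arg\min_{\phi\in\Psi_n}\mathbb Q_1\{(1-z)\,e\,(1+|x|)^4(\phi^2-2\phi')\}. \tag{6}$$

Next divide the real line into intervals $I_j=[jh,(j+1)h)$ with midpoints $t_j$. Put $1_j=1(\tilde T\in I_j)$ and $H_j=1_j\{1,\sqrt{12}(\tilde T-t_j)/h\}^{\rm T}$, so that $|H_j|\le2$. From stage 2 compute
$$(\hat G_j,\hat C_j,\hat F_j,\hat V_j)=\mathbb Q_2\big\{(1-z)\,e\,\big(\hat\psi'H_j^{\otimes2},\ \hat\psi'SH_j^{\rm T},\ \hat\psi'S^{\otimes2}1_j,\ \hat\psi^21_j\big)\big\}. \tag{7}$$
Retain the intervals in $\mathcal J=\{j:\lambda_{\min}(\hat G_j)\ge\max(h/K,\hat V_j/2)\}$. With $\hat\Gamma_j=\hat C_j\hat G_j^{-1}$, define
$$\hat a=\sum_{j\in\mathcal J}(S1_j-\hat\Gamma_jH_j),\qquad \hat{\mathcal I}=\sum_{j\in\mathcal J}(\hat F_j-\hat\Gamma_j\hat C_j^{\rm T}).$$
The proposed estimator is
$$\hat\beta_L=\tilde\beta_L+\hat{\mathcal I}^{-1}\mathbb Q_3\hat\varphi,\qquad \hat\varphi=\{z-e(x)\}\,\hat a(x)\,\hat\psi\{y-z\tilde d(x),x\}. \tag{8}$$
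Ties in the minimizations are broken in a fixed order, and $\hat\beta=\tilde\beta$ if $\hat{\mathcal I}$ is singular.

**Remark 1.** The intervals are narrow enough to approximate $g-\tilde g$ by piecewise linear functions with error $o(n^{-1/2})$, and $\hat a$ is nearly orthogonal to those functions. This use of undersmoothing is in the spirit of Newey and Robins (2018). It removes the need for any smoothness of conditional moments of $X$ given $T$.

## 3 Large sample property and inference

Let $\bar\pi_n=n^{-1}\sum_{i\le n}\pi_i$. We place two conditions on the allocation.

**D1.** There is a measurable function $\pi$, possibly random, such that $P|\bar\pi_n-\pi|\to0$ in probability.

**D2.** Let $\mathcal E_{n,c}$ be the event that $\pi_z^{(k)}(x)\ge c\,\pi_z^{(1)}(x)$ for all $k\le K$, both $z$, and almost all $x$. Then $\lim_{c\downarrow0}\liminf_n{\rm pr}(\mathcal E_{n,c})=1$.

Condition D2 says that an arm offered to a type of patient in the first block keeps some fraction of that share in later blocks. Neither condition bounds an individual $\pi_i$ away from 0 or 1. The estimator uses neither $\pi$ nor $c$.

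Let $J(x)=E\{\psi^2(R,x)\mid X=x\}$ be the conditional Fisher information for location. With $v=\pi(1-\pi)$ held fixed, define
$$u(T)=\frac{E(vJX_L\mid T)}{E(vJ\mid T)},\qquad a=g'(T)\{X_L-u(T)\},\qquad \mathcal I=\mathcal I(\pi)=P(vJa^{\otimes2}). \tag{9}$$
Throughout, $\xi$ is a standard normal vector independent of the trial. The regularity conditions C1–C3 in Supplementary Material A.1 require an integrable Fisher information, a Lipschitz $g'$, a bounded density for $T$, and identifiability. They place no restriction on $f$.

**Theorem 1.** *Under C1–C3, D1 and D2, $\hat{\mathcal I}\to\mathcal I$ in probability, and*
$$\sqrt n(\hat\beta_L-\beta_L)\to\mathcal I^{-1/2}\xi,\qquad \sqrt n\,\hat{\mathcal I}^{1/2}(\hat\beta_L-\beta_L)\to N(0,I_{p-1})$$
*in distribution. If $\pi$ is nonrandom, the first limit is $N(0,\mathcal I^{-1})$. In particular, with a fixed rule and independent $N(0,\sigma^2)$ errors, it is $N(0,\sigma^2A^{-1})$ for every measurable $f$.*

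Theorem 1 gives Wald confidence regions without resampling. To state its optimality, consider submodels specified by smooth, compactly supported functions $\gamma_1,\dots,\gamma_N$ on $\mathbb R$ and $f_1,\dots,f_N$ on $\mathbb R^p$. For $s=(t,c,c')\in\mathbb R^{p-1+2N}$, let $E_{n,s}$ denote expectation when $(\beta_L,g,f)$ is replaced by
$$(\beta_L,g,f)+n^{-1/2}\Big(t,\ \sum_l c_l\gamma_l,\ \sum_l c_l'f_l\Big).$$
The law of $(X,\epsilon)$ and the allocation algorithm stay fixed. Let $\ell\ge0$ be a bounded continuous loss with convex, symmetric sublevel sets. For an estimator $\check\beta$, put $\mathcal R_n(\check\beta,s)=E_{n,s}\ell\{\sqrt n(\check\beta_L-\beta_L)-t\}$.

**Theorem 2.** *Under the conditions of Theorem 1, every sequence of estimators satisfies*
$$\sup_{\rm submodels}\ \lim_{C\to\infty}\liminf_n\sup_{|s|\le C}\mathcal R_n(\check\beta,s)\ \ge\ E\ell(\mathcal I^{-1/2}\xi).$$
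*In every submodel, $\mathcal R_n(\hat\beta,s)\to E\ell(\mathcal I^{-1/2}\xi)$ uniformly for $s$ in compact sets.*

Thus knowing the error distribution would not improve the local asymptotic minimax risk. For nonrandom $\pi$, the sequential trial gives the same precision as an independent trial run with the rule $\pi$.

## 4 Estimation and inference when the allocation does not stabilize

Without D1, a simpler choice of weights still gives normal inference.

**Theorem 3.** *Suppose that, for a known $c\in(0,1/2]$ and with probability tending to one, $\pi_z^{(k)}(x)\ge c$ for all $k\le K$, both $z$ and almost all $x$. Assume C1–C3 with $\pi\equiv1/2$. Compute (8) with $e_0=e_1\equiv1/2$ and $\lambda\equiv1/(2c)$. Then $\hat{\mathcal I}\to\mathcal I(1/2)$ in probability, and*
$$\sqrt n(\hat\beta_L-\beta_L)\to N\big(0,\{2c\,\mathcal I(1/2)\}^{-1}\big).$$

The constant rule $\pi_i\equiv c$ belongs to this class and has information $4c(1-c)\mathcal I(1/2)$. So the variance in Theorem 3 is within a factor $2(1-c)<2$ of the best that can be guaranteed over the class.

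The lower bound of Theorem 2 needs only weak convergence of $\bar\pi_n$, meaning that $P\{(\bar\pi_n-\pi)F\}\to0$ for every integrable $F(x)$. Attaining the bound for all baselines needs the strong convergence in D1.

**Theorem 4.** *Let $X\sim N(0,I_2)$, let $\epsilon\sim N(0,1)$ be independent of $X$, and let $g(t)=\alpha t$ and $\beta=(1,b)^{\rm T}$. Suppose the rules $\pi_i$ are nonrandom and uniformly bounded away from 0 and 1, and that $\bar\pi_n\to1/2$ weakly. There is an estimator satisfying*
$$\sqrt n(\check b-b)\to N\{0,\mathcal I(1/2)^{-1}\}\quad\text{at every }(\alpha,b,f)\in(0,\infty)\times\mathbb R\times L^2(P_X)$$
*if and only if $P|\bar\pi_n-1/2|\to0$.*

For example, the rules $\pi_i(x)=1/2+\sin(lx_1)/4$ for $(l-1)!<i\le l!$ have the same local bound as a fair coin, but no estimator attains it at all these parameters. Unattainable information bounds in other models were exhibited by Ritov and Bickel (1990).

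## 5 Examples

**Proposition 1.** *Conditions D1 and D2 hold for each of the following allocations.*

*(a) Fixed randomization: $\pi_i=\pi$ for any measurable $\pi:\mathbb R^p\to[0,1]$.*

*(b) Response-adaptive randomization: $c\le\pi_i\le1-c$ for some $c>0$, and $P|\pi_i-\pi|\to0$ in probability.*

*(c) Minimization (Taves 1974; Pocock and Simon 1975). Let $\iota(x)$ be the vector of indicators of the levels of finitely many categorical factors, and let $B_i=\sum_{l\le i}(2Z_l-1)\iota(X_l)$. For $\varpi\in(1/2,1]$, let $\pi_i(x)$ be $\varpi$, $1/2$ or $1-\varpi$ according as $B_{i-1}^{\rm T}\iota(x)$ is negative, zero or positive. Here $0<\pi<1$, and $\pi\equiv1/2$ if $\varpi<1$.*

Part (b) covers the rule $\pi_i=c+(1-2c)1(\hat\Delta_i>0)$ for any learner $\hat\Delta_i$ that is consistent in measure, provided ${\rm pr}\{\Delta(X)=0\}=0$. Part (c) includes $\varpi=1$, where the factor $Z_i-\pi_i(X_i)$ in the usual estimating equations is zero except at ties.

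The gain from adapting to the errors is present even in case (a). The efficient score of Liang and Yu (2022) has information (9) with $1/{\rm var}(\epsilon\mid X)$ in place of $J$. We always have $J\ge1/{\rm var}(\epsilon\mid X)$, with equality only for normal errors. For independent Laplace or $t_3$ errors of variance $\sigma^2$, $J=2/\sigma^2$, so our variance is half of (3) even when $f^*=f$. For standard Cauchy errors our variance is $2A^{-1}$, while estimating functions linear in $Y$ have no mean.

## 6 Conclusion

The efficiency bound for the index is attainable without a correct working baseline, normal errors, or independent assignments.

Some limits remain. As in Ghosh et al. (2021), the allocation is known and the error has the same conditional law in both arms. The model of Liang and Yu (2022) does not impose the second restriction. Our limits hold at each fixed baseline and locally around it, and we do not claim uniformity over all baselines. The searches over $\mathcal N$ and $\Psi_n$ were chosen to keep the assumptions weak. They are not practical algorithms, and we report no numerical study. We do not know whether D2 can be removed.

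## SUPPLEMENTARY MATERIAL

### A.1 List of regularity conditions

**C1.** Given $X=x$, $R$ has an absolutely continuous density $q(\cdot\mid x)$, and $E\{J(X)(1+|X|)^4\}<\infty$.

**C2.** The function $g$ has a Lipschitz derivative, and $T$ has a bounded density $f_T$.

**C3.** Almost surely, $\mathcal I$ is nonsingular and the following holds. If $\gamma$ has a Lipschitz derivative, $b_1=1$, and $\gamma(b^{\rm T}x)=\Delta(x)$ for almost all $x$ with $v(x)>0$, then $b=\beta$.

For independent normal errors, C1 is the fourth moment condition on $X$ in Ghosh et al. (2021). Condition C3 takes the place of their uniqueness condition and the invertibility of $A$. Under C1, integration by parts gives
$$E(\psi\mid X)=0,\qquad E(\phi'\mid X)=E(\phi\psi\mid X)\quad(\phi\in\Psi_n). \tag{A.1}$$

We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the $L^2(P)$ norm. The relation $U\lesssim V$ means that $U\le K^CV$ with probability tending to one, for some constant $C$. It is always uniform in the interval index $j$ and in $x$ over the stated range. Note that $K^C=n^{o(1)}$ and $r^2/h=h^2=n^{-0.52}$.

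We sometimes argue *pathwise*. Every subsequence has a further subsequence along which, almost surely, the convergences already established hold and the events of probability tending to one eventually occur. It suffices to prove a convergence for each such outcome along that subsequence.

### A.2 Properties of the weights

Let $\theta_z(x)=n_3^{-1}\sum_{i\in\text{stage }3}\pi_{iz}(x)w_i(x,z)^2$.

**Lemma 1.** *Under D1 and D2 the following hold.*

*(a) With probability tending to one, (4) holds in each stage, for both $z$ and almost all $x$.*

*(b) $\theta_z\le O_p(1)e_z$ uniformly over almost all $x$, and $P|\theta_z-e_z|\to0$ in probability.*

*(c) Let $\Phi$ be a class of at most $\exp(K^Cn^{1/5})$ functions, bounded by $K^C$ and chosen before stage $s$. Then $\max_{\phi\in\Phi}|\mathbb Q_s\phi-Q\phi|\lesssim n^{-2/5}$, which is $o_p(r)$.*

*Proof.* By D2 it suffices to work on $\mathcal E_{n,c}$ for fixed $c\le1$, with $K^{1/2}\ge4/c^2$. Fix $(x,z)$. If $e_z(x)=0$, all weights vanish, so assume $e_z(x)>0$. Block $k$ changes the debt from $D$ to $(D-\lambda m\pi_z^{(k)})_+$.

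(a) We claim that $\rho\le2/c$ at the start of every block. Initially $\rho=1$. Suppose $l\ge2$ and $\rho\le2/c$, so that $\lambda=\max(1,\rho^2)\le4/c^2$. If $\rho\ge1/c$, then $\lambda\pi_z^{(k)}\ge\rho e_z$, and the next ratio is at most $(l\rho-\rho)/(l-1)=\rho$. If $\rho<1/c$, the next ratio is at most $l\rho/(l-1)\le2/c$. This proves the claim. The last block therefore starts with debt at most $2me_z/c\le K^{1/2}m\pi_z^{(k)}$, and pays it.

(b) Put $N=K-3$. Each payment $\pi_{iz}w_i$ contributes at most $\lambda\pi_{iz}w_i$ to $n_3\theta_z$. Hence
$$\theta_z\le e_z\{4/c^2+2K^{1/2}/(cN)\}\le C_ce_z.$$
At most one nonzero weight is below 1, so $\theta_z\ge e_z-1/n_3$. For a matching upper bound, let
$$\eta(x)=\max_{0\le j\le N}\Big|N^{-1}\sum_{k=4}^{j+3}\{\pi_z^{(k)}(x)-e_z(x)\}\Big|.$$
Since $e=\bar\pi_m$, D1 gives $P|e-\pi|\to0$ in probability. It also shows that the normalized sum at $j=\lfloor tN\rfloor$ tends to 0 in $L^1(P)$, in probability, for each fixed $t\in[0,1]$. Its increments in $j$ are at most $1/N$. Taking a finite grid of values of $t$ gives $P\eta\to0$ in probability.

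Because $\lambda\ge1$, the debt after $j$ blocks is at most $m\{(N-j)e_z+N\eta\}$. Fix $\varepsilon\in(0,1)$, let $N>1/\varepsilon$, and consider $x$ with $\eta\le\varepsilon^2e_z$. While $N-j\ge\varepsilon N$, we have $\rho\le1+\varepsilon$. The debt left after those blocks is at most $2\varepsilon n_3e_z$. Therefore
$$\theta_z\le e_z\{(1+\varepsilon)^2+8\varepsilon/c^2+2K^{1/2}/(cN)\}.$$
At the other $x$, $\theta_z\le C_c\eta/\varepsilon^2$. Integrate, let $n\to\infty$, and then let $\varepsilon\to0$.

(c) By (2),
$$E\{w_i(X_i,Z_i)\phi(O_i)\mid\mathcal F_{i-1}\}=\sum_zP\{\pi_{iz}(X)w_i(X,z)\phi(X,z,R+z\Delta)\}.$$
When (4) holds, these terms sum over the stage to $n_sQ\phi$. The centred summands are martingale differences bounded by $2K^{C+1/2}$, whether or not (4) holds. Azuma's inequality, conditional on the data before the stage, and a union bound give the result. ∎

### A.3 Properties of the basic estimator

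Put $\delta=\Delta-\tilde d$, $S_0=g'(T)x_L$ and $\omega(x)=E\{(1+R^2)^{-1}\mid X=x\}>0$. Define the measure
$$d\nu_n=v_n\,\omega\,1(|x|\le K)\,dP.$$
Let $M_0$ be an integer with $(g,\beta)\in\Theta_{M_0}$.

**Lemma 2.** *With probability tending to one, $(\tilde g,\tilde\beta)\in\Theta_{M_0}$. Moreover, $\nu_n|\delta|\lesssim r$ and $|\tilde\beta-\beta|\lesssim r$, and $P\{v\min(1,|S-S_0|)\}\to0$ in probability.*

*Proof.* The unit ball of functions with Lipschitz derivative on $[0,1]$ has supremum-norm entropy $O(\varepsilon^{-1/2})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Rescaling to $[-K^2,K^2]$ and discretizing $b$ gives $\log|\mathcal N|\le K^Cn^{1/5}$. So Lemma 1(c) applies to all the functions in the definition of $\mathbb D$.

Take $d^*\in\mathcal N_{M_0}$ within $n^{-2/5}$ of $\Delta$ on $\{|x|\le K\}$. By (5), $\mathbb D(d^*)\le r/2$ with probability tending to one. The minimizing integer $\tilde M$ then satisfies $\mathbb D(\tilde d)+\tilde Mr\le(M_0+1/2)r$. Hence $\tilde M\le M_0$ and $\mathbb D(\tilde d)\le M_0r$.

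Now take $d^\circ=d^*$ in $\mathbb D(\tilde d)$, apply (5), and replace $\Delta$ by $d^*$ at a cost of at most $n^{-2/5}$. Since arctan is increasing, this gives
$$P\{v_n1(|x|\le K)\,|\arctan(R+d^*-\tilde d)-\arctan R|\}\lesssim r.$$
We have $|\arctan(R+t)-\arctan R|\ge|t|/\{2(1+R^2)(1+t^2)\}$, and $|d^*-\tilde d|\le K^C$ on $\{|x|\le K\}$. Thus $\nu_n|\delta|\lesssim r$.

For the remaining claims we argue pathwise. By the Arzelà–Ascoli theorem, along further subsequences $\tilde\beta\to b$ and $(\tilde g,\tilde g')\to(\gamma,\gamma')$ locally uniformly, with $(\gamma,b)\in\Theta_{M_0}$. Since $v_n\to v$ in $L^1(P)$ and $\omega>0$, we get $\gamma(b^{\rm T}x)=\Delta(x)$ almost everywhere on $\{v>0\}$. By C3, $b=\beta$. Each point where $\gamma=g$ but $\gamma'\ne g'$ is an isolated zero of $\gamma-g$, so there are countably many such points. As $T$ has a density, $\gamma'(T)=g'(T)$ almost everywhere on $\{v>0\}$. This proves $\tilde\beta\to\beta$ and the claim about $S$.

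Suppose that $\nu_n|\delta|/|\tilde\beta-\beta|\to0$ along a further subsequence. We may assume that $(\tilde\beta-\beta)_L/|\tilde\beta-\beta|$ tends to a unit vector $t$, and that $\delta/|\tilde\beta-\beta|\to0$ almost everywhere on $\{v>0\}$. Divide
$$-\delta=(\tilde g-g)(T)+\tilde g'(T)x_L^{\rm T}(\tilde\beta-\beta)_L+O(|x|^2|\tilde\beta-\beta|^2)$$
by $|\tilde\beta-\beta|$. It follows that, on $\{v>0\}$, $t^{\rm T}S_0$ is almost everywhere a limit of functions of $T$, and hence a function of $T$. Then $t^{\rm T}\mathcal It=0$, contrary to C3. So $|\tilde\beta-\beta|=O(\nu_n|\delta|)$ pathwise. Since $K\to\infty$, we obtain $|\tilde\beta-\beta|\le K\nu_n|\delta|$ with probability tending to one. ∎

### A.4 Proof of Theorem 1

**Step 1: the estimated score.** Put $\zeta_n=v_n^{1/2}\hat\psi$, $\zeta_n^\circ=v_n^{1/2}\psi$ and $\zeta=v^{1/2}\psi$. By (A.1), the criterion (6) with $Q$ in place of $\mathbb Q_1$ equals $P\{v_n(1+|x|)^4(\phi-\psi)^2\}$ minus a term free of $\phi$. Lemma 1(c) gives
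$$P\{v_n(1+|x|)^4(\hat\psi-\psi)^2\}\le\min_{\phi\in\Psi_n}P\{(1+|x|)^4(\phi-\psi)^2\}+o_p(1).$$
The minimum tends to 0, because the list is dense and each of its members eventually lies in $\Psi_n$. Also $|S|+|S_0|\le C(1+|x|)^2$ when $(\tilde g,\tilde\beta)\in\Theta_{M_0}$. By C1, Lemma 2 and dominated convergence,
$$\zeta_n,\ \zeta_n^\circ\to\zeta\quad\text{and}\quad S\zeta_n,\ S\zeta_n^\circ\to S_0\zeta\quad\text{in }L^2(P),\text{ in probability}. \tag{A.2}$$

Let $G_j,C_j,F_j,V_j$ be the quantities in (7) with $Q$ in place of $\mathbb Q_2$. Only $O(K^2/h)$ intervals meet $\{\tilde T:|x|\le K\}$. For the others these quantities and their estimates vanish, and the interval is not retained. By Lemma 1(c), with probability tending to one every estimate in (7) is within $r$ of its counterpart.

**Step 2: the bias.** Put $\kappa(x)=E(\hat\psi'\mid X=x)$. The support and derivative bounds on $\hat\psi$ give $v_n|\kappa|\,dP\le K(1+K^2)\,d\nu_n$. On $\{|x|\le K\}$ we have $|\tilde T-T|\lesssim r$, so C2 gives $\nu_n1_j\lesssim h$. Hence $|\hat C_j|\lesssim h$. It follows that $|\hat\Gamma_j|\lesssim1$ for $j\in\mathcal J$, and that $|\hat a|\lesssim1$ on $\{|x|\le K\}$.

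Let $t=\beta_L-\tilde\beta_L$. Write the first-order Taylor polynomial of $g-\tilde g$ about $t_j$, evaluated at $\tilde T\in I_j$, as $\alpha_j^{\rm T}H_j$. On $I_j$ we have $|g'-\tilde g'|\le\sqrt{12}|\alpha_j|/h+M_0h$. Expanding $g(T)$ about $\tilde T$ gives, on $\{|x|\le K,\tilde T\in I_j\}$,
$$|\delta-\alpha_j^{\rm T}H_j|\lesssim r,\qquad |\delta-\alpha_j^{\rm T}H_j-S^{\rm T}t|\lesssim h^2+r|\alpha_j|/h. \tag{A.3}$$
For $j\in\mathcal J$, $\lambda_{\min}(G_j)\ge h/(2K)$, so
$$h|\alpha_j|\lesssim|G_j\alpha_j|=|P(v_n\kappa H_jH_j^{\rm T}\alpha_j)|\lesssim\nu_n|\alpha_j^{\rm T}H_j|.$$
Sum over $j$, and use Lemma 2 and the first bound in (A.3). With $\mathcal X_n=\{|x|\le K,\ \tilde T\in\bigcup_{j\in\mathcal J}I_j\}$, we obtain
$$\sum_{j\in\mathcal J}|\alpha_j|\lesssim r/h,\qquad \sup_{\mathcal X_n}|\delta|\lesssim r/h. \tag{A.4}$$

The function $\hat\varphi$ vanishes off $\mathcal X_n$. For $|\delta|\le1$,
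$$\big|E\{\hat\psi(R+\delta,x)-\hat\psi(R,x)\mid x\}-\kappa\delta\big|\le K\delta^2\,{\rm pr}(|R|\le K+1\mid x)\le K^C\omega\delta^2.$$
So (5), (A.4) and Lemma 2 yield $|Q\hat\varphi-P(v_n\kappa\hat a\delta)|\lesssim(r/h)\nu_n|\delta|\lesssim h^2$.

For $j\in\mathcal J$, the matrix
$$P(v_n\kappa\hat aH_j^{\rm T})=C_j-\hat\Gamma_jG_j=(C_j-\hat C_j)+\hat\Gamma_j(\hat G_j-G_j)$$
has norm $\lesssim r$. Similarly $P(v_n\kappa\hat aS^{\rm T})=\sum_{j\in\mathcal J}(F_j-\hat\Gamma_jC_j^{\rm T})$, so
$$|P(v_n\kappa\hat aS^{\rm T})-\hat{\mathcal I}|\lesssim r/h. \tag{A.5}$$
Insert the second expansion of (A.3) into $P(v_n\kappa\hat a\delta)$, and use $\nu_n1_j\lesssim h$ for its remainder. This gives
$$|Q\hat\varphi-\hat{\mathcal I}t|\lesssim h^2+r\sum_{j\in\mathcal J}|\alpha_j|+(r/h)|t|\lesssim h^2. \tag{A.6}$$
In particular, the left side is $o_p(n^{-1/2})$.

**Step 3: convergence of the estimated efficient score.** We show pathwise that
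$$\|\zeta_n\hat a-\zeta a\|\to0. \tag{A.7}$$
Since $|\tilde\beta-\beta|/h\to0$ and $f_T$ is bounded, the set of $x$ for which $T$ and $\tilde T$ lie in different intervals has $P$-measure tending to 0.

For a polynomial $\wp$ and $F\in L^1(P)$, define the step function
$$\mathcal A_nF(y)=h^{-1}P[F1_j\,\wp\{(\tilde T-t_j)/h\}],\qquad y\in I_j.$$
If $F_n\to F$ in $L^1(P)$, then
$$\mathcal A_nF_n(y)\to f_T(y)E(F\mid T=y)\int_{-1/2}^{1/2}\wp\quad\text{in }L^1(dy).$$
To see this, note that the operators $\mathcal A_n:L^1(P)\to L^1(dy)$ are uniformly bounded. So it suffices to treat a fixed bounded $F$ with bounded support. For such $F$, replacing $\tilde T$ by $T$ changes $\mathcal A_nF$ by $o(1)$ in $L^1(dy)$. What remains is a weighted local average of the integrable function $f_TE(F\mid T=\cdot)$. Its convergence follows by approximating that function with continuous, compactly supported ones.

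Apply this with $F_n=\zeta_n\zeta_n^\circ$, $S\zeta_n\zeta_n^\circ$ and $\zeta_n^2$, using (A.1) and (A.2). Put $\mu(y)=f_T(y)E(vJ\mid T=y)$, and let $j(x)$ index the interval containing $\tilde T$. Since $r/h\to0$, we have in $P$-measure
$$h^{-1}\big(\hat G_{j(x)},\hat C_{j(x)},\hat V_{j(x)}\big)\to\mu(T)\big(I_2,\ [\,g'(T)u(T),\,0\,],\ 1\big).$$
On $\{\mu(T)>0\}$, the interval $j(x)$ is therefore retained outside a set of vanishing measure, and $\hat\Gamma_{j(x)}\to[\,g'(T)u(T),0\,]$ in measure. Hence $\zeta_n\hat a\to\zeta a$ in measure on that set. On $\{\mu(T)=0\}$, $\zeta=0$ almost everywhere.

It remains to control intervals where $\hat\Gamma_j$ is large. For $j\in\mathcal J$, $\lambda_{\min}(\hat G_j)\ge\max(h/K,V_j/3)$ for large $n$. By the Cauchy–Schwarz inequality, $|\hat C_j|\le2V_j^{1/2}\|S\zeta_n^\circ1_j\|+r$. Therefore
$$\|\zeta_n\hat\Gamma_jH_j\|^2\le4V_j|\hat\Gamma_j|^2\le288\|S\zeta_n^\circ1_j\|^2+24Kr^2/h.$$
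The last terms sum over $\mathcal J$ to $O(K^3h)=o(1)$. For $\tau>0$ let $U=\{x:j(x)\in\mathcal J,\ |\hat\Gamma_{j(x)}|>\tau\}$. Summing over the intervals that make up $U$, and using (A.2), gives
$$\limsup_n\|\zeta_n\hat a1_U\|\le C\limsup_n\|S_0\zeta1_U\|\le C\|S_0\zeta\,1\{|g'(T)u(T)|\ge\tau/2\}\|.$$
This tends to 0 as $\tau\to\infty$. Off $U$ we have $|\zeta_n\hat a|\le|S\zeta_n|+2\tau|\zeta_n|$, and this bound converges in $L^2(P)$ to a function that vanishes on $\{\mu(T)=0\}$. So $|\zeta_n\hat a|^2$ is uniformly integrable, and its integral over $\{\mu(T)=0\}$ tends to 0. Vitali's theorem proves (A.7).

By (A.1), (A.2), (A.5) and (A.7),
$$\hat{\mathcal I}=P(\zeta_n\hat a\,\zeta_n^\circ S^{\rm T})+o_p(1)\to P(vJaS_0^{\rm T})=\mathcal I.$$
The last equality holds because $E(vJa\mid T)=0$.

**Step 4: the central limit theorem.** We use Corollary 3.1 of Hall and Heyde (1980), in the following vector form. Consider square-integrable martingale difference arrays adapted to one fixed filtration. If their summed conditional variances tend in probability to a possibly random matrix $V$, and the conditional Lindeberg condition holds, then their sums converge stably to $V^{1/2}\xi$.

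The bounds on $\hat a$ and $\delta$ in Step 2 hold on an event of probability tending to one that is determined before stage 3. We multiply all summands below by its indicator. Put
$$D_i=w_i(X_i,Z_i)\{Z_i-e(X_i)\}\hat a(X_i)\hat\psi(R_i,X_i),\qquad M_n=n_3^{-1/2}\sum_{i\in\text{stage }3}\{D_i-E(D_i\mid\mathcal F_{i-1})\}.$$
By (A.4), $|w_i(X_i,Z_i)\hat\varphi(O_i)-D_i|\le K^Cr/h\to0$. The normalized martingale formed from these differences thus has vanishing variance. With Lemma 1(a), this gives $\sqrt{n_3}(\mathbb Q_3-Q)\hat\varphi=M_n+o_p(1)$.

Let $\bar\theta=e_0\theta_1/e_1+e_1\theta_0/e_0$ where $v_n>0$, and $\bar\theta=0$ elsewhere. By Lemma 1(b), $\bar\theta$ is uniformly $O_p(1)$ and tends to 1 in measure on $\{v>0\}$. Hence (A.7) gives
$$n_3^{-1}\sum_iE(D_i^{\otimes2}\mid\mathcal F_{i-1})=P\{\bar\theta(\zeta_n\hat a)^{\otimes2}\}\to\mathcal I.$$
Jensen's inequality, (A.7) and $E(\psi\mid X)=0$ give
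$$n_3^{-1}\sum_i|E(D_i\mid\mathcal F_{i-1})|^2\le P\{\bar\theta\,|E(\zeta_n\hat a\mid X)|^2\}\to0.$$
The increments of $M_n$ are at most $K^Cn^{-1/2}$, so the Lindeberg condition holds. Thus $M_n\to\mathcal I^{1/2}\xi$ stably. Finally, (8) and (A.6) give
$$\sqrt n(\hat\beta_L-\beta_L)=\mathcal I^{-1}M_n+o_p(1). \tag{A.8}$$
Both limits in the theorem follow. For independent normal errors $J=\sigma^{-2}$, so $\mathcal I=A/\sigma^2$. ∎

### A.5 Proof of Theorem 2

**Likelihood expansion.** In a submodel, the conditional density of the response in arm $z$ is a translate of $q(\cdot\mid x)$. The amount of translation is continuously differentiable in the parameter. Near the truth its gradient is bounded by $C(1+|x|)^2$, and at the truth it is the stacked vector
$$U(x,z)=\big(zS_0,\ \{z\gamma_l(T)\}_{l\le N},\ \{f_l(x)\}_{l\le N}\big).$$
The function $q^{1/2}(\cdot\mid x)$ has an $L^2$ derivative of squared norm $J(x)/4$. By C1 and dominated convergence, the model for each arm is differentiable in quadratic mean, with score $U\psi$.

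Theorem 3.1 of Armstrong (2022) states that, under this differentiability and for any allocation based on covariates and earlier responses, the likelihood ratio $\Lambda_n(s)$ satisfies
$$\log\Lambda_n(s)=s^{\rm T}W_n-\frac1{2n}\sum_{i\le n}J(X_i)\{s^{\rm T}U(X_i,Z_i)\}^2+o_p(1),$$
where $W_n=n^{-1/2}\sum_{i\le n}U(X_i,Z_i)\psi(R_i,X_i)$. The quadratic summands are dominated by independent, identically distributed integrable variables. By the martingale law of large numbers and D1, the quadratic term tends to $s^{\rm T}\Sigma s/2$, where
$$\Sigma=P[J\{\pi U(x,1)^{\otimes2}+(1-\pi)U(x,0)^{\otimes2}\}].$$
The summed conditional variances of $W_n$ also tend to $\Sigma$, and domination gives the Lindeberg condition. So $W_n$ converges stably to a vector $W$ that is $N(0,\Sigma)$ given $\pi$. Only weak convergence of $\bar\pi_n$ has been used here.

**The lower bound.** We use the classical Gaussian prior argument of Hájek and Le Cam. Let $\Pi=N(0,\tau^{-1}I)$ and $\Lambda_n^*(s)=\exp(s^{\rm T}W_n-s^{\rm T}\Sigma s/2)$. With $\check t=\sqrt n(\check\beta_L-\beta_L)$, the Bayes risk is at least $E\int\ell(\check t-t)\Lambda_n(s)\,d\Pi(s)$.

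On $\{|W_n|<C\}$, the variable $(\Lambda_n^*-\Lambda_n)_+$ is at most $e^{C|s|}$ and tends to 0 in probability. We may therefore restrict to this event and replace $\Lambda_n$ by $\Lambda_n^*$, losing $o(1)$. The measure $\Lambda_n^*d\Pi$ is proportional to a normal law. Under that law, $t$ has covariance $\mathcal I_{N,\tau}^{-1}$, where
$$t^{\rm T}\mathcal I_{N,\tau}t=\min_{c,c'}s^{\rm T}(\Sigma+\tau I)s.$$
By Anderson's inequality,
$$\int\ell(\check t-t)\Lambda_n^*\,d\Pi\ge E_\xi\ell(\mathcal I_{N,\tau}^{-1/2}\xi)\int\Lambda_n^*\,d\Pi.$$
Let $n\to\infty$ and then $C\to\infty$. Since $\exp(s^{\rm T}W-s^{\rm T}\Sigma s/2)$ has conditional mean 1 given $\pi$, the lower limit of the Bayes risk is at least $E\ell(\mathcal I_{N,\tau}^{-1/2}\xi)$. As $\ell$ is bounded, the same bound holds for the local minimax risk.

Let $\gamma_l$ and $f_l$ run through dense lists as in Section 2.3, and let $\tau\downarrow0$ and $N\uparrow\infty$. Then $t^{\rm T}\mathcal I_{N,\tau}t$ decreases to
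$$\inf_{\gamma,f_0}P\big(J[\pi\{t^{\rm T}S_0+\gamma(T)+f_0\}^2+(1-\pi)f_0^2]\big)=\inf_\gamma P[vJ\{t^{\rm T}S_0+\gamma(T)\}^2]=t^{\rm T}\mathcal It.$$
Bounded convergence proves the first assertion.

**Attainment.** When (4) holds, the summed conditional covariance of $M_n$ and $W_n$ is
$$(n_3/n)^{1/2}P[\zeta_n\hat a\,\zeta_n^\circ\{U(x,1)-U(x,0)\}^{\rm T}].$$
By (A.2), (A.7) and $E(vJa\mid T)=0$, it tends to $(\mathcal I,0,0)$. So $(M_n,W_n)$ converges stably to a vector that is normal given $\pi$, with this cross-covariance. The limiting likelihood ratio has conditional mean 1, so the alternatives are contiguous. Le Cam's third lemma and (A.8) show that, under the parameter $s$,
$$\sqrt n(\hat\beta_L-\beta_L)\to t+\mathcal I^{-1/2}\xi.$$

For uniformity, generate the trial from independent triples consisting of $X_i$ and one response for each arm, with the two responses conditionally independent. For $s,s'$ in a compact set, the squared Hellinger distance between the laws of one triple is at most $C|s-s'|^2/n$. The laws of the trial are therefore within $C|s-s'|$ in total variation. The displayed limit thus holds along every sequence $s_n\to s$, which proves the second assertion. ∎

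### A.6 Proof of Theorem 3

With probability tending to one, each block can pay at least $\lambda cm=m/2$ of the debt. Hence (4) holds, and so does Lemma 1(c). All nonzero weights in a stage equal $\lambda$, with at most one exception for each $(x,z)$. Thus $\theta_z=\lambda/2+O(1/n_3)$ and $\bar\theta\to\lambda$ uniformly.

Sections A.3 and A.4 use D1 and D2 only through Lemma 1 and the convergence $P|e-\pi|\to0$, which is now trivial. They therefore apply with $\pi\equiv1/2$. The only change is that the limiting variance of $M_n$ is $\lambda\mathcal I(1/2)$. The result follows from (A.8). ∎

### A.7 Proof of Theorem 4

If $P|\bar\pi_n-1/2|\to0$, then C1–C3, D1 and D2 hold, and Theorem 1 applies. Here $u(T)=bT/(1+b^2)$ and $\mathcal I=\mathcal I(1/2)=\alpha^2/\{4(1+b^2)\}$.

Conversely, suppose $\check b$ has the stated limit at every $\vartheta=(\alpha,b,f)$. Let $\mathcal L_n(\vartheta)$ be the law of $\sqrt n(\check b-b)$, and $\mathcal L(\vartheta)$ its limit. The law of the data is continuous in $\vartheta$ in total variation, so $\mathcal L_n$ is continuous in the Lévy metric $d_{\rm L}$. So is $\mathcal L$. For each $l$, the closed sets
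$$\{\vartheta:d_{\rm L}(\mathcal L_n(\vartheta),\mathcal L(\vartheta))\le1/l\text{ for all }n\ge N\},\qquad N=1,2,\dots,$$
cover the parameter space. By Baire's theorem, the union of their interiors is open and dense, and some $\vartheta$ lies in this union for every $l$. At that point, $\mathcal L_n(\vartheta_n)\to\mathcal L(\vartheta)$ whenever $\vartheta_n\to\vartheta$.

Take $b_n=b+n^{-1/2}$ and $\alpha_n=\alpha\{1-n^{-1/2}b/(1+b^2)\}$. The corresponding effect $\Delta_n$ satisfies $\sqrt n(\Delta_n-\Delta)\to a=\alpha\{x_2-u(T)\}$ in $L^2(P)$. Put $f_n=f-\bar\pi_n(\Delta_n-\Delta)$, so that $\vartheta_n=(\alpha_n,b_n,f_n)\to\vartheta$.

The law of $(X_i,Z_i)_{i\le n}$ is the same under $\vartheta$ and $\vartheta_n$. Given these variables, the two response vectors are normal with identity covariance. The squared distance between their means is
$$\Xi_n=\sum_{i\le n}\{Z_i-\bar\pi_n(X_i)\}^2(\Delta_n-\Delta)^2(X_i),$$
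and
$$E\Xi_n=nP\{\bar\pi_n(1-\bar\pi_n)(\Delta_n-\Delta)^2\}=\mathcal I-P\{(\bar\pi_n-1/2)^2a^2\}+o(1).$$
Let $\Phi$ now denote the standard normal distribution function. The total variation distance between the two trials is $E\{2\Phi(\Xi_n^{1/2}/2)-1\}$. By concavity, it is at most $2\Phi\{(E\Xi_n)^{1/2}/2\}-1$.

On the other hand, the probabilities of $\{\check b>b+n^{-1/2}/2\}$ under $\vartheta_n$ and $\vartheta$ differ by $2\Phi(\mathcal I^{1/2}/2)-1+o(1)$. Hence $\liminf E\Xi_n\ge\mathcal I$, so $P\{(\bar\pi_n-1/2)^2a^2\}\to0$. Since $a\ne0$ almost everywhere and $\bar\pi_n$ is bounded, $P|\bar\pi_n-1/2|\to0$. ∎

### A.8 Proof of Proposition 1

Part (a) is immediate, with $c=1$ in D2. In part (b), D2 holds with the given $c$. Bounded convergence gives $E(P|\pi_i-\pi|)\to0$, and averaging over $i$ gives D1.

For part (c), discard the values of $\iota$ that have probability zero. Then $B_i$ is a Markov chain with bounded jumps on the integer points in the span of the remaining values. It satisfies
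$$E(|B_i|^2\mid B_{i-1}=B)=|B|^2-2(2\varpi-1)P|B^{\rm T}\iota|+P|\iota|^2.$$
On that span, $P|B^{\rm T}\iota|$ is a norm in $B$. By Jensen's inequality, $|B_i|$ therefore has uniformly negative drift outside a finite set. As the jumps are bounded, return times to that set have an exponential moment. Consequently the chain enters, in finite time, one of finitely many positive recurrent classes, and return times to states in these classes have exponential moments.

The rule $\pi_i(x)$ is a bounded function of $B_{i-1}$ and of the finitely valued $\iota(x)$. Let $\pi(x)$ be its stationary mean in the class that is entered. The law of the iterated logarithm, applied to excursions from a fixed state, gives almost surely
$$\max_{l\le n}\Big|\sum_{i\le l}\{\pi_i(x)-\pi(x)\}\Big|=O\{(n\log n)^{1/2}\}=o(m).$$
Thus D1 holds, and $\pi_1^{(k)}\to\pi$ uniformly in $k$ and $x$.

If $\pi(x)=1$, then $B^{\rm T}\iota(x)<0$ throughout the class, and the class is closed under $B\mapsto B+\iota(x)$. These two facts are incompatible. Likewise $\pi(x)\ne0$. So $0<\pi<1$, and D2 holds with $c=1/2$. If $\varpi<1$, every step can be reversed, so there is a single class. Its stationary law is symmetric under $B\mapsto-B$, which gives $\pi\equiv1/2$. ∎
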